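\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand*{\QEDB}{\null\nobreak\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{Fairness for Drivers meets Waiting Times:\\ A Constant Price of EF1 for Identical Vehicles at One Depot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fairness for Drivers meets Waiting Times}
\institute{}
\maketitle

\begin{abstract}
We ask how much longer customers must wait when their requests are divided fairly among drivers. Suppose that drivers have arbitrary monotone profits and that every vehicle is feasible for every request. For one depot, symmetric travel times and any number of drivers, we prove that every routing plan can be replaced by a complete EF1 plan in which no customer waits more than an absolute constant times as long. The proof rests on a structural theorem. If $q$ is a prime power and $q\leq n\leq 1.001q$, then any $q$ routes can be redistributed among $n$ drivers so that the outcome is complete and EF1, and each driver follows at most nine stretches of the old routes, in their original time order. In this case, each customer is delayed by at most nine times the longest single trip. No constant factor is possible for EQ1, or for FEF1 with vehicle feasibilities. Our positive results concern existence, and we give no efficient algorithm.
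\end{abstract}

\section{Introduction}\label{sec:intro}

A solution to the Vehicle Routing Problem (VRP) \cite{dantzig} tells each driver where to go and each customer when to expect them. It also decides what the drivers earn. Aleksandrov \cite{aleksandrov} studied this last aspect as a fair division problem in which drivers have monotone profits for sets of requests. He showed that fair assignments always exist when the assignment is chosen without regard to routing. He left open how good the routes in fair assignments can be, and how much delay fairness causes when there are time windows.

These questions decide whether a dispatcher can afford fairness. Some loss is unavoidable, even for envy-freeness up to one request (EF1), as Example~\ref{exp:one} shows.

\begin{example}\label{exp:one}
{\bf (Waiting for fairness)} Two vehicles start at the point $0$ of a line. There are two requests at $1$, each worth $1$\$ to either driver, and one unpaid request at $-1$. If the vehicles leave in opposite directions, every customer is served at time $1$. However, EF1 forces the drivers to take one paid request each. One of them must then visit both $1$ and $-1$, and some customer waits until time $3$.\QEDB
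\end{example}

One might expect this loss to grow with the fleet. Drivers may disagree about which requests are lucrative, and a request may pay well only together with others that are far away. The envy graph algorithm \cite{lipton} can indeed give one driver a request from every route of a good plan. We prove that, for identical vehicles at one depot, a better EF1 assignment always exists. The loss is bounded by a constant factor, for every customer at once.

\section{Profits and plans}\label{sec:model}

There are $n$ drivers and a set $R=\{1,\ldots,m\}$ of $m\geq 1$ requests. We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$. Driver $i$ has a profit function $p_i:2^R\to\mathbb{R}_{\geq 0}$ with $p_i(\emptyset)=0$. It is {\em monotone}, that is, $p_i(S+g)\geq p_i(S)$.

An {\em assignment} $(R_1,\ldots,R_n)$ consists of disjoint bundles. It is {\em complete} if they cover $R$. It is {\em EF1} if, for all $i,k$ with $R_k\neq\emptyset$, some $g\in R_k$ satisfies $p_i(R_i)\geq p_i(R_k-g)$. It is {\em EQ1} if the same holds with $p_k(R_k-g)$ on the right.

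Except in Theorem~\ref{thm:fef}, every vehicle is feasible for every request. In that theorem, vehicle $i$ is feasible only for a set $F_i\subseteq R$. An assignment is then {\em feasible} if $R_i\subseteq F_i$ for all $i$. A feasible assignment is {\em FEF1} \cite{aleksandrov} if it satisfies the EF1 condition with $R_k\cap F_i$ in place of $R_k$.

Requests and depots have locations. All vehicles have the same non-negative travel times $d$, which obey the triangle inequality. We let $\Delta>0$ be the largest travel time between two locations. A {\em plan} partitions $R$ into {\em routes}, one per vehicle and possibly empty, orders each route, and gives each request $g$ a {\em service time} $t_g$. The first request $g$ of a route with depot $o$ has $t_g\geq d(o,g)$, and successive requests $g,h$ have $t_h\geq t_g+d(g,h)$. The {\em makespan} is $\max_g t_g$. The {\em total travel time} is the sum of $d$ over all these trips. A plan is EF1 if its assignment is, and likewise for the other notions. In a {\em one-depot setting}, all vehicles share a depot and $d$ is symmetric.

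\section{Contributions}\label{sec:cont}

In Section~\ref{sec:rel}, we discuss earlier work. In Section~\ref{sec:neg}, we mark the limits of a positive result. Requiring EQ1 can multiply the makespan by $2n-1$: Theorem~\ref{thm:eq}. With vehicle feasibilities, requiring FEF1 can multiply it by $\Omega(\log n/\log\log n)$: Theorem~\ref{thm:fef}.

In Section~\ref{sec:legs}, we prove our main result. If $q$ is a prime power and $q\leq n\leq 1.001q$, then any $q$ routes can be cut into stretches and reassembled into a complete EF1 assignment, with at most nine time-ordered stretches per driver: Theorem~\ref{thm:main}. Such a $q$ exists for every sufficiently large $n$.

In Section~\ref{sec:wait}, we derive bounds on waiting times. Under the same condition on $q$ and $n$, a plan that uses at most $q$ vehicles can be made EF1 with a delay of at most $9\Delta$ per customer, however long the working day is: Theorem~\ref{thm:add}. For every $n$, there is a complete EF1 assignment in which each bundle meets $O(1)$ of $n$ given routes: Theorem~\ref{thm:routes}. Hence, in one-depot settings, EF1 costs each customer at most a constant factor: Theorem~\ref{thm:mult}. For large fleets, the factor tends to $1$ for customers whose service time is large compared with $\Delta$: Theorem~\ref{thm:asym}. We have not optimised the constants.

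\section{Some related work}\label{sec:rel}

Fairness in routing often means equal workloads; see the survey \cite{matl}. Hosseini, Narang and W\k{a}s \cite{hnw} studied EF1 on trees, where the disutility of a driver is the distance travelled. In our work, as in \cite{aleksandrov}, profits need not be related to distances. Connected EF1 assignments on a path exist for monotone profits \cite{bilo,igarashi}. Applied to concatenated routes, this controls the total travel time. It does not control waiting times, because one driver may receive almost the whole path.

Parallel routes resemble the multi-layered cakes of Hosseini, Igarashi and Searns \cite{his}. For a prime-power number $n$ of agents, Igarashi and Meunier \cite{im} found envy-free divisions in which nobody holds two layers at once. Their resource is divisible, and each agent may change layer $n-1$ times. Joji\'c, Panina and \v{Z}ivaljevi\'c \cite{jpz} obtained envy-free necklace splittings with few intervals per agent, also for prime powers. For preferences that may depend on the entire division, theorems of this kind can fail for other numbers of agents \cite{ak}.

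The closest result for indivisible items is due to Cookson, de Raaij, Dupr\'e la Tour and Shah \cite{cdds}. They proved that EF1 allocations with balanced bundle sizes exist for monotone valuations if $n$ is a prime power or the valuations are identical. Their paper leaves the remaining case open. (It also points to an online addendum, which we have not consulted.) Barman \cite{barman} handled further constraints and every $n$ for approximate equitability, with polylogarithmic additive error. We obtain exact EF1 for heterogeneous profits under a routing constraint, and we allow fleet sizes that are not prime powers.

We borrow several ideas. Letting the owner of a fractional bundle choose its rounding, and then giving leftover items to short bundles, comes from \cite{cdds}. We use a version for bundles of varying size. Averaging demands goes back to Gale \cite{gale}. Enforcing a constraint by equalising distances to it is the method of Blagojevi\'c, Frick and Ziegler \cite{bfz}. Moving knives until no piece is popular follows work on $d$-intervals \cite{kaiser,nsz}. Filtering by the number of transpositions, and deleting a point from a cycle, appear in the work of Visy on symmetric groups \cite{visy}.

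\section{Complete EQ1/FEF1 plans with long waits}\label{sec:neg}

We first show that equitability has no constant price.

\begin{theorem}\label{thm:eq}
For each $n$, there is a one-depot setting with additive profits where the optimal makespan is $1$ and every EQ1 plan has makespan at least $2n-1$.
\end{theorem}

\begin{proof}
Take a star with the depot at its centre and $n$ edges of length $1$. Put $n$ requests at each leaf. Driver $1$ earns $1$ per request, and every other driver earns $m+1$ per request. By EQ1, each of the other drivers has at most one request. Hence, driver $1$ must visit all $n$ leaves.\QEDB
\end{proof}

Envy-freeness has no constant price either if vehicles differ in what they can carry.

\begin{theorem}\label{thm:fef}
For infinitely many $n$, there is a one-depot setting with additive profits and nested feasible sets where every feasible FEF1 plan has $\Omega(\log n/\log\log n)$ times the optimal feasible makespan.
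\end{theorem}

\begin{proof}
Fix an integer $K\geq 1$ and let $L=2K+1$. For $l=0,\ldots,L$, create $n_l=L^{L-l}$ vehicles of level $l$ and $4n_l$ requests of level $l$. Thus, $n<2L^L$. A vehicle is feasible for the requests of at most its own level. Its driver earns $1$ for each request of a strictly lower level, and $0$ for the others. All locations are distinct and at distance $1$ from each other. Giving each vehicle four requests of its own level achieves makespan $4$.

Suppose that a feasible complete FEF1 assignment gives everybody at most $4K$ requests. Let $a_l$ be the least profit at level $l$. There are $(n_l-1)/(2K)$ vehicles above level $l$, and they hold fewer than $2n_l$ requests. Hence, some vehicle of level $l$ holds at least three requests of level $l$, and at least $a_l+3$ requests in all. Each of these is feasible for, and worth $1$ to, every driver of level $l+1$. By FEF1, $a_{l+1}\geq a_l+2$ for $l<L$. Thus, $a_L\geq 2L>4K$, a contradiction. So the makespan exceeds $4K$, and $K=\Omega(\log n/\log\log n)$.\QEDB
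\end{proof}

\section{Complete EF1 assignments with few legs}\label{sec:legs}

This section does not involve travel times. We fix a partition of $R=\{1,\ldots,m\}$ into routes, each ordered by request number. Later, the numbering will be the order of service in a given plan.

\begin{definition}
A {\em leg} is a non-empty set of successive requests of one route. Its first and last requests are its {\em ends}, and the others are {\em inner}. Legs $L_1,\ldots,L_k$ are {\em ordered} if $\max L_a<\min L_{a+1}$ for each $a<k$. We let $\ell(S)$ be the least number of ordered legs whose union is $S$.
\end{definition}

We obtain these {\em legs of $S$} by listing $S$ in increasing order and cutting between any two neighbours that are not successive on a route. In particular,
\begin{equation}\label{eq:add}
\ell(S+g)\leq \ell(S)+2.
\end{equation}

\begin{theorem}\label{thm:main}
Let $q$ be a prime power and $q\leq n\leq 1.001q$. For any $q$ routes and any $n$ drivers with monotone profits, there is a complete EF1 assignment with $\ell(R_i)\leq 9$ for every $i$. If $n=q$, there is one with $\ell(R_i)\leq 6$ for every $i$.
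\end{theorem}

Put $r=n-q$. We form the bundles in $n$ {\em slots} and match drivers to slots at the end. There are $q$ {\em regular} slots, which follow the routes and occasionally swap them. They are treated symmetrically. Each of the $r$ {\em reserve} slots grows from the empty set to a set, called its {\em anchor}, that is good enough for one particular driver whatever the other slots hold. Demand for a reserve slot is therefore zero at one extreme and at least one at the other. This replaces the symmetry that is missing when $n$ is not a prime power.

\subsection{Anchors}

The drivers may all want the same requests, so we cannot simply let them choose their anchors. We first mark a few requests so as to spread out their choices. We use the following theorem of Haxell \cite{haxell}. Let $\mathcal{H}_1,\ldots,\mathcal{H}_r$ be finite families of sets of size at most $b$. Suppose that, for each non-empty $I\subseteq\{1,\ldots,r\}$, no set of at most $(2b-1)(|I|-1)$ elements meets all members of $\bigcup_{k\in I}\mathcal{H}_k$. Then there are pairwise disjoint sets, one from each family.

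\begin{lemma}\label{lem:anchor}
Let $1\leq r\leq n/26$. There are sets $H_0,Z\subseteq R$, a family $\mathcal{F}$ of sets with at most five legs, distinct drivers $a_1,\ldots,a_r$, and disjoint sets $C_1,\ldots,C_r$ with the following properties.
\begin{enumerate}
\item[(a)] $|H_0|\leq 416r$, and $\mathcal{F}$ contains every $S\subseteq R\setminus H_0$ with $\ell(S)\leq 5$.
\item[(b)] Each $C_k$ is the disjoint union of a request $h_k$, a set $S_k\in\mathcal{F}$, and a request $g_k$, where $h_k$ and $g_k$ may be absent. Every request in $Z$ is some $h_k$.
\item[(c)] For each $k$ and $S\in\mathcal{F}$, driver $a_k$ values $C_k$ at least as much as $S$, and at least as much as $S+g$ for every $g\in R\setminus Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Knives.} Lay the requests on the points $1,\ldots,m$ of a line, route after route, so that every leg occupies consecutive points. Let $N=208r$. A vector $\lambda$ of $N$ non-negative lengths with sum $m+1$ cuts $[0,m+1]$ into $N$ open {\em pieces}, some possibly empty. We call their endpoints {\em knives}. Let $\varphi_c(g)$ be the minimum of $1$ and the distance from the point of $g$ to the complement of piece $c$. Define the {\em price} of $g$ by $\pi(g)=1-\max_c\varphi_c(g)$, and let $\pi(S)=\sum_{g\in S}\pi(g)$. These quantities are continuous in $\lambda$. At most $2(N-1)$ requests have positive price.

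If $\pi(S)\leq\frac14$, every request in $S$ is at distance at least $\frac34$ from every knife. Each leg of $S$ then lies in one piece, and its inner requests have price $0$.

{\em Options.} A {\em bid} is a pair $(h,S)$ with $\ell(S)\leq 5$. Its {\em head} $h$ is a request outside $S$ or the symbol $\bot$, where $S+\bot=S$. Take $\zeta\in[0,2]^R$ and put $\zeta_\bot=0$. Define
\[
\tau_i(\lambda,\zeta)=\max\{p_i(S+h): (h,S)\text{ is a bid},\ \pi(S)<\tfrac14,\ \zeta_h<1\}.
\]
The bid $(\bot,\emptyset)$ always qualifies. A bid is an {\em option} for driver $i$ if $\pi(S)\leq\frac14$, $\zeta_h\leq 1$ and $p_i(S+h)\geq\tau_i$. Every driver has an option. As $\tau_i$ is lower semicontinuous, being an option is a closed condition on $(\lambda,\zeta)$.

{\em A fixed point.} Let $\mu$ range over the probability distributions on triples $(i,h,S)$, with $(h,S)$ a bid, that give each driver mass $1/n$. Let $w_h$ be the mass of the triples with head $h$. Let $D_c$ be the expectation of $\max_{g\in S+h}\varphi_c(g)$, where an empty maximum is $0$. Send $(\lambda,\zeta,\mu)$ to the set of all $(\lambda',\zeta',\mu')$ such that:
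\begin{itemize}
\item $\lambda'$ is supported on the pieces that minimise $D_c$;
\item for each $h\in R$, $\zeta'_h$ maximises $\zeta'_h(w_h-1/r)$ over $[0,2]$;
\item $\mu'$ is supported on triples in which $(h,S)$ is an option for $i$ at $(\lambda,\zeta)$.
\end{itemize}
This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we use from now on.

An option meets at most six pieces, so $\sum_c D_c\leq 6$. A piece of positive length minimises $D_c$, and a piece of length zero has $D_c=0$. Hence, $D_c\leq 6/N$ for all $c$. Say that a triple {\em occupies} piece $c$ if $\varphi_c(g)\geq\frac34$ for some $g\in S+h$. The triples that occupy a given piece have mass at most $8/N=1/(26r)$.

If a request $h$ had $w_h>1/r$, then $\zeta_h=2$, no option would have head $h$, and so $w_h=0$. Hence, $w_h\leq 1/r$ for all $h\in R$. Let $Z=\{h\in R:\zeta_h\geq 1\}$. Each $h\in Z$ has $w_h=1/r$, so $|Z|\leq r$.

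{\em Disjoint choices.} Treat the symbols $\bot$ of different drivers as different heads. Every head now has mass at most $1/r$. We form $r$ disjoint classes of heads, each of mass in $[\frac{1}{2r},\frac1r]$. First, each request in $Z$ forms a class. While there are fewer than $r$ classes, the unused heads have mass at least $1/r$. If one of them has mass at least $\frac1{2r}$, it forms the next class. Otherwise, we collect unused heads until their mass first reaches $\frac1{2r}$.

For each triple $(i,h,S)$ of positive mass with $h$ in class $k$, put into $\mathcal{H}_k$ the set consisting of driver $i$ and the occupied pieces. It has size at most $7$. Any $13(|I|-1)$ drivers and pieces account for mass at most $(|I|-1)/(2r)$, whereas the classes in $I$ have mass at least $|I|/(2r)$. By Haxell's theorem, there are triples $(a_k,h_k,T_k)$, one per class, with distinct drivers and no commonly occupied piece.

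Put $C_k=T_k+h_k$. No request is the head of two of these triples. A request in two of the sets $C_k$ would therefore lie in some $T_k$, and both triples would occupy its piece. Hence, the sets $C_k$ are disjoint.

Let $H_0$ be the set of requests of positive price, and let $\mathcal{F}=\{S:\ell(S)\leq 5,\ \pi(S)<\frac14\}$. This gives (a). If $\pi(T_k)=0$, put $S_k=T_k$. Otherwise, choose $g_k\in T_k$ of positive price and put $S_k=T_k-g_k$. As $g_k$ is an end of a leg of $T_k$, we have $S_k\in\mathcal{F}$. This gives (b). Finally, (c) follows from $p_{a_k}(C_k)\geq\tau_{a_k}$.\QEDB
\end{proof}

\subsection{Rosters}

Let $G$ be the additive group of the field with $q$ elements. We index both the routes and the regular slots by $G$.

\begin{definition}
A {\em roster} is a right-continuous step function $f$ from $[0,m)$ to the permutations of $G$. At moment $t$, slot $f(t)(c)$ is on route $c$. A jump from $\rho$ to $\rho'$ costs the least number of transpositions whose product is $\rho'\rho^{-1}$.
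\end{definition}

Let $\mathcal{R}_k$ be the space of rosters whose jumps cost at most $k$ in total. The distance between two rosters is the measure of the set on which they differ. The group $G$ acts on $\mathcal{R}_k$ by translating the slots. A {\em $G$-map} is a continuous map that commutes with the action. Let $E_k$ be the join of $k+1$ copies of $G$.

\begin{lemma}\label{lem:roster}
For each $k\geq 0$, there is a $G$-map from $E_k$ to $\mathcal{R}_k$.
\end{lemma}

\begin{proof}
For $c\in G$ and a permutation $\rho$, let $\Phi_c(\rho)=(c\ \,\rho(c))\circ\rho$, where $(c\ c)$ is the identity. This permutation fixes $c$ and every fixed point of $\rho$.

The map $\Phi_c$ does not increase the cost of a jump. To see this, let $\rho'=\sigma\rho$ for a transposition $\sigma$, and put $a=\rho(c)$. Then
\[
\Phi_c(\rho')\,\Phi_c(\rho)^{-1}=(c\ \,\sigma(a))\,\sigma\,(c\ \,a).
\]
If $\sigma$ fixes $a$, this is a conjugate of $\sigma$. If $\sigma=(a\ b)$, it moves only points of $\{a,b,c\}$ and fixes $c$. In both cases, it is a transposition or the identity.

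For $f\in\mathcal{R}_k$ and $t\in[0,m]$, let $f_t$ equal $\Phi_c\circ f$ on $[0,t)$ and $f$ on $[t,m)$. This adds at most one transposition, at $t$, so $f_t\in\mathcal{R}_{k+1}$. Also, $f_t$ is continuous in $(f,t)$, and $f_m=\Phi_c\circ f$ lies in $\mathcal{R}_k$ again. Doing this for each $c\in G$ in turn deforms every roster to the constant identity roster. Hence, the inclusion of $\mathcal{R}_k$ in $\mathcal{R}_{k+1}$ is null-homotopic.

We now use induction on $k$. For $k=0$, send each element of $G$ to the constant roster that translates by it. The space $E_{k+1}$ consists of $q$ cones with common base $E_k$, which $G$ permutes freely. The null-homotopy extends a $G$-map $E_k\to\mathcal{R}_k$ over one cone, with values in $\mathcal{R}_{k+1}$. The action then extends it over the other cones.\QEDB
\end{proof}

\subsection{Shares}

We recall some standard facts; see \cite{fh,volovikov}. Coefficients lie in the prime field whose characteristic divides $q$. Let $W=\{x\in\mathbb{R}^G:\sum_jx_j=0\}$. For a $G$-space $X$, let $e(X)\in H^{q-1}_G(X)$ be the Euler class of the bundle with fibre $W$ over the Borel construction $EG\times_G X$. For odd $q$, this bundle is orientable.
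\begin{enumerate}
\item[(F1)] A $G$-map $X\to X'$ pulls $e(X')$ back to $e(X)$. If there is a $G$-map $X\to W\setminus\{0\}$, then $e(X)=0$.
\item[(F2)] If $X$ is the union of two invariant open sets on which $e$ vanishes, then $e(X)^2=0$.
\item[(F3)] We have $e(E_{2q-2})^2\neq 0$. Indeed, over a point, $e$ is a product of non-zero linear forms in a polynomial subring of $H^*(BG)$. As $E_{2q-2}$ is $(2q-3)$-connected, pulling back to it is injective in degree $2q-2$.
\item[(F4)] If $P$ is an invariant subcomplex of $X$ and $H^k(X,P)=0$ for $k\leq q-1$, then $H_G^{q-1}(X)\to H_G^{q-1}(P)$ is injective. This follows from the Serre spectral sequence of the pair.
\end{enumerate}
We also need the {\em chessboard complex}, whose faces are the placements of non-attacking rooks on a $b\times b'$ board. It is $(b-2)$-connected if $b'\geq 2b-1$ \cite{blvz}.

Fix sets $Z\subseteq H\subseteq R$ with $2|H|\leq q$. Let $K=4$ if $H=\emptyset$, and $K=5$ otherwise. A vector in $[0,1]^{R\setminus H}$ is {\em tidy} if there are at most $K$ ordered legs, all disjoint from $H$, such that the vector is $0$ outside these legs and $1$ on their inner requests. The tidy vectors form a union of faces of the cube.

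In the next lemma, $s_{jg}$ is the share of request $g$ in regular slot $j$.

\begin{lemma}\label{lem:shares}
There is a compact $G$-invariant polyhedron $P\subseteq[0,1]^{G\times R}$ with $e(P)\neq 0$ such that every $s\in P$ has the following properties.
\begin{enumerate}
\item[(a)] $\sum_j s_{jg}\leq 1$ for all $g$, and $s_{jg}=0$ for $g\in Z$.
\item[(b)] Each row $s_j$ is tidy on $R\setminus H$ and has at most one positive entry on $H$.
\item[(c)] For all but at most $q-1$ requests $g\in R\setminus Z$, some $j$ has $s_{jg}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the product of simplices that consists of all $z\in[0,1]^{G\times(R\setminus H)}$ with column sums $1$. Let $X'\subseteq\Pi$ be the set where some row is tidy, and $X\subseteq X'$ the set where all rows are tidy. Both are invariant unions of faces of $\Pi$.

{\em Step 1: $e(X')^2\neq 0$.} Given $f\in\mathcal{R}_{2q-2}$, let $z_{jg}$ be the measure of the moments in $[g-1,g)$ at which slot $j$ is on the route of $g$. This defines a $G$-map to $\Pi$. We show that its image lies in $X'$.

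A {\em stint} is a maximal interval during which a given slot stays on one route. Each transposition affects two slots, so there are at most $q+2(2q-2)=5q-4$ stints in all. For a stint on route $c$, the requests $g$ of $c$ for which $[g-1,g)$ meets the stint form a leg or the empty set. If $g$ is inner, then $[g-1,g)$ lies within the stint, and $g$ occurs for no other stint of any slot.

If a request occurs for several stints of one slot, keep only its first occurrence. This removes only first requests of legs, and makes the legs of each slot ordered. Now delete the requests in $H$. Only inner requests can split a leg, so at most $5q-4+|H|<(K+1)q$ legs remain. Some slot has at most $K$ of them, and its row is tidy. Step 1 follows from Lemma~\ref{lem:roster}, (F1) and (F3).

{\em Step 2: $e(X)\neq 0$.} For $z\in X'\setminus X$, record the distance from each row to the set of tidy vectors. Some distance is zero and some distance is positive. Subtracting their mean gives a $G$-map to $W\setminus\{0\}$, so $e(X'\setminus X)=0$. The subcomplex $X$ is an equivariant retract of an invariant open neighbourhood in $X'$. If $e(X)=0$, then $e$ vanishes on this neighbourhood too, and (F2) contradicts Step 1.

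{\em Step 3: few split requests.} Let $H'=H\setminus Z$. Let $Y$ be the cubical complex of all $y\in[0,1]^{G\times H'}$ with at most one positive entry in each row and each column. The map $z\mapsto(z,0)$ shows that $e(X\times Y)\neq 0$. Let $Y_b$ be the subcomplex of $Y$ in which at most $b$ columns contain no $1$, with $Y_{-1}=\emptyset$.

A cell of $Y_b$ outside $Y_{b-1}$ is given by the positions of its $|H'|-b$ entries equal to $1$, and by the positions of its entries in $(0,1)$. The latter form a rook placement on a $b\times(q-|H'|+b)$ board, and their number is the dimension of the cell. Raising such an entry to $1$ leads into $Y_{b-1}$, and lowering it to $0$ removes a rook. Hence, the cellular chain complex of $(Y_b,Y_{b-1})$ is a direct sum of augmented chain complexes of chessboard complexes, shifted up by one degree. Since $b\leq|H'|\leq q/2$, we have $q-|H'|+b\geq 2b$. So $(Y_b,Y_{b-1})$ has no homology below degree $b$.

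Let $X^a$ be the $a$-skeleton of $X$, and put $P_k=\bigcup_{a+b\leq k}X^a\times Y_b$. The chain complex of $(P_k,P_{k-1})$ is the direct sum, over $a+b=k$, of the tensor products of those of $(X^a,X^{a-1})$ and $(Y_b,Y_{b-1})$. By the K\"unneth formula, it has no homology below degree $k$. Hence, $(X\times Y,P_{q-1})$ has no homology or cohomology below degree $q$. By (F4), $e(P_{q-1})\neq 0$.

Let $P$ be $P_{q-1}$ with zero columns added for $Z$. Properties (a) and (b) hold by construction. A point in an $a$-dimensional face of $\Pi$ has at most $a$ columns without a $1$, which gives (c).\QEDB
\end{proof}

The last lemma combines the symmetry of the regular slots with an intermediate value argument for the reserve slots. The group acts trivially on $I=[0,2]^r$ and on $\mathbb{R}^r$.

\begin{lemma}\label{lem:zero}
Let $F:P\times I\to W\oplus\mathbb{R}^r$ be a $G$-map. Suppose that the $k$-th coordinate of $F(s,u)$ in $\mathbb{R}^r$ is non-positive when $u_k=0$ and non-negative when $u_k=2$. Then $F$ has a zero.
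\end{lemma}

\begin{proof}
Let $B=EG\times_G P$. We view $F$ as a section of the bundle with fibre $W\oplus\mathbb{R}^r$ over $B\times I$. If $F$ has no zero, it pulls the Thom class back to $0$ in $H^{q-1+r}(B\times I,B\times\partial I)$. By the sign conditions, the linear homotopy from $F$ to $F'(s,u)=(0,u_1-1,\ldots,u_r-1)$ has no zero over $B\times\partial I$. So $F'$ also pulls the Thom class back to $0$. But this pullback is the cross product of $e(P)$ with a generator of $H^r(I,\partial I)$, which is non-zero.\QEDB
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $r=0$, put $H=Z=\emptyset$. Otherwise, apply Lemma~\ref{lem:anchor}. Let $H$ consist of $H_0$, all $h_k$ and $g_k$, and the ends of the legs of all $S_k$. Then $Z\subseteq H$ and $|H|\leq 428r\leq q/2$. Take $P$ from Lemma~\ref{lem:shares}.

\paragraph{Configurations.} Order each anchor $C_k$ with $h_k$ first, then $S_k$ in increasing order, and $g_k$ last. For $u\in I$ and the $l$-th request $g$ of $C_k$, let
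\[
\theta_g=\min\{1,\max\{0,\,|C_k|u_k-(l-1)\}\}.
\]
Outside the anchors, let $\theta_g=0$. At a {\em configuration} $(s,u)\in P\times I$, regular slot $j$ has the shares $x_{jg}=(1-\theta_g)s_{jg}$. Reserve slot $k$ has $x_{kg}=\theta_g$ for $g\in C_k$, and $x_{kg}=0$ otherwise. The shares of each request sum to at most $1$. Reserve slot $k$ is {\em full} if $u_k\geq 1$. Regular slots are never called full.

The {\em core} of a slot $j$ is $\{g:x_{jg}=1\}$. A set $S$ has {\em deficit} $\sum_{g\in S}(1-x_{jg})$ in slot $j$. It is {\em available} there if its deficit is below $\frac12$, and {\em secure} if its deficit is at most $\frac12(1-\frac1m)$. We use four properties of these notions.
\begin{itemize}
\item Secure sets are available.
\item The core is secure, and adding it to a set does not change the deficit.
\item Available sets of different slots are disjoint, as their requests have shares above $\frac12$.
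\item A non-empty available set becomes secure when a request of least share is removed. That request accounts for at least a $1/m$ fraction of the deficit.
\end{itemize}

\paragraph{Matching drivers to slots.} Driver $i$ {\em accepts} slot $j$ if some available set of $j$ is worth to $i$ at least as much as every secure set of every slot. This is an open condition: after a small change of the configuration, available sets stay available and no new set becomes secure.

Each driver accepts a slot that contains their best secure set. A reserve slot with $u_k=0$ has only the empty set available, so a driver who accepts it also accepts every regular slot.

Let $U_{ij}$ be the set of configurations at which $i$ accepts $j$, changed as follows for each reserve slot $k$. For every driver $i$, remove $\{u_k=0\}$ from $U_{ik}$. For $i=a_k$, add $\{u_k>1\}$ to $U_{ik}$, and remove $\{u_k=2\}$ from $U_{ij}$ for all $j\neq k$. For each $i$, the sets $U_{ij}$ still form an open cover of $P\times I$.

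Let $b_{ij}$ be the Euclidean distance to the complement of $U_{ij}$ in $P\times I$, or $1$ if that complement is empty. Put $w_{ij}=b_{ij}/\sum_{j'}b_{ij'}$, and define the {\em demand} for slot $j$ as $\sum_i w_{ij}$. Demands are continuous and sum to $n$. The group permutes the demands for regular slots and preserves the others. The demand for reserve slot $k$ is $0$ when $u_k=0$, and at least $1$ when $u_k=2$.

Apply Lemma~\ref{lem:zero} to the regular demands minus their mean, together with the reserve demands minus $1$. At the resulting configuration, every demand equals $1$. So $(w_{ij})$ is doubly stochastic. By the Birkhoff--von Neumann theorem, we can match drivers to slots so that $w_{ij}>0$ for each matched pair. Thus, each driver either accepts their slot, or is some $a_k$ matched to the full slot $k$.

In each slot $j$, let $A_j$ be a most profitable available set for its driver. By monotonicity, we may choose $A_j$ to contain the core. The sets $A_j$ are disjoint. In a reserve slot $k$, the set $A_k$ is a prefix of $C_k$, and it equals $C_k$ if the slot is full.

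\paragraph{Completeness.} A request is {\em loose} if it lies in no core. Let $r'$ be the number of reserve slots that are not full. Each of their anchors contains at most one loose request $g$ with $\theta_g>0$ or $g\in Z$, because requests in $Z$ come first in their anchors. Every other loose request has $\theta_g=0$ and lies outside $Z$. By Lemma~\ref{lem:shares}(c), there are at most $q-1+r'$ loose requests in all.

Call one of the $q+r'$ slots that are not full {\em short} if $A_j$ equals its core. Each of the others has a loose request in $A_j$, and every unassigned request is loose. Hence, there are more short slots than unassigned requests.

If some $h_k\in Z$ is unassigned, then $A_k=\emptyset$ and slot $k$ is short. We give $h_k$ to this slot. We give the remaining unassigned requests to other short slots, at most one to each. The resulting bundles $B_j$ form a complete assignment.

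\paragraph{EF1.} Every non-empty $B_j$ becomes secure after one request is removed. If a request was added, we remove it and obtain the core. Otherwise, we remove a request of least share. Hence, every driver who accepts their slot is EF1 towards all bundles.

It remains to consider a driver $a_k$ who holds $C_k$ in the full slot $k$. By Lemma~\ref{lem:shares}(a,b) and Lemma~\ref{lem:anchor}(a), a secure set of a regular slot is contained in a member of $\mathcal{F}$ plus at most one request outside $Z$. By Lemma~\ref{lem:anchor}(c), driver $a_k$ is EF1 towards the regular slots.

For a reserve slot $l$, the bundle $B_l$ is a prefix of $C_l$, or a prefix without $g_l$ plus one request outside $Z$. As $g_l\notin Z$, the set $B_l-h_l$ is in both cases contained in $S_l$ plus at most one request outside $Z$. Lemma~\ref{lem:anchor}(c) applies again.

\paragraph{Legs.} A reserve bundle $B_l$ is an initial segment of $S_l$ plus at most two requests. By \eqref{eq:add}, it has at most nine legs.

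Let $j$ be a regular slot, and let $L$ be one of the at most $K$ ordered legs that make $s_j$ tidy. As $L$ avoids $H$, it is either disjoint from all anchors or contained in a leg of some $S_k$. So, along $L$, the values $\theta_g$ consist of some ones, then at most one fraction, and then some zeros. Hence, $\{g\in L:\theta_g<1\}$ is empty or a leg whose inner requests lie in the core of $j$. The shares $x_{jg}$ vanish on the rest of $L$. It follows that $A_j\cap L$ is empty or a leg, and $\ell(A_j\setminus H)\leq K$.

The set $A_j$ has at most one request from $H$, and $B_j$ has at most one further request. By \eqref{eq:add}, $\ell(B_j)\leq 9$. If $n=q$, then $H=\emptyset$ and $K=4$, so $\ell(B_j)\leq 6$.\QEDB

\section{Complete EF1 plans with short waits}\label{sec:wait}

We return to travel times. Since the legs of a bundle are ordered, a driver can serve them one after another and lose time only when moving between them. The following bound needs neither a common depot nor symmetry.

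\begin{theorem}\label{thm:add}
Let $q$ be a prime power and $q\leq n\leq 1.001q$. For $n$ drivers with monotone profits and any plan that uses at most $q$ vehicles, there is an EF1 plan whose service times satisfy
\[
t_g\leq t'_g\leq t_g+9\Delta\qquad\text{for every }g\in R.
\]
Its total travel time exceeds the old one by at most $9n\Delta$. If $n=q$, both bounds hold with $6$ in place of $9$.
\end{theorem}

\begin{proof}
Number the requests by service time, breaking ties consistently with the routes, and apply Theorem~\ref{thm:main}. Each driver serves their bundle in increasing order. For $g$ in the $a$-th leg of a bundle, put $t'_g=t_g+a\Delta$. Within a leg, the trips and the time allowed for them are as before. At least $\Delta$ is allowed for reaching the first request of each leg. So we obtain a plan. It uses each old trip at most once and has at most one new trip per leg.\QEDB
\end{proof}

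In particular, if the old plan respects time windows, the new one serves nobody early and misses no deadline by more than $9\Delta$.

We next remove the restriction on $n$ and allow the given plan to use the whole fleet.

\begin{theorem}\label{thm:routes}
There is an absolute constant $M$ such that, for every $n$, any $n$ routes and any $n$ drivers with monotone profits, there is a complete EF1 assignment in which each bundle meets at most $M$ routes. We may take $M=6$ if $n$ is a prime power, and $M=18$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
By the prime number theorem, each sufficiently large $n$ has a prime $q$ with $q\leq n\leq 1.001q$. Merge $n-q$ disjoint pairs of routes and apply Theorem~\ref{thm:main}, with any numbering of the requests. Each bundle meets at most nine of the new routes, and thus at most $18$ old ones.

For any $n$, let $q'\geq n$ be the least prime power. Add $q'-n$ empty routes and as many dummy drivers with zero profits. Apply Theorem~\ref{thm:main}, and remove the dummy drivers. We obtain a partial EF1 assignment. The envy graph algorithm \cite{lipton} completes any such assignment while preserving EF1, and it only permutes bundles and adds unassigned requests. So each final bundle meets at most $6(q'-n+1)$ routes. This covers prime powers and the finitely many remaining values of $n$.\QEDB
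\end{proof}

Theorem~\ref{thm:routes} applies to any monotone subadditive cost of serving a bundle that is common to all vehicles. One example is the length of a shortest closed tour from the depot under load limits and pickup-before-delivery constraints. For each such cost, some complete EF1 assignment has maximum bundle cost at most $M$ times the optimum. For waiting times, we obtain a guarantee for each customer.

\begin{theorem}\label{thm:mult}
In each one-depot setting with any number of drivers and monotone profits, and for each plan, there is an EF1 plan with $t'_g\leq 8M\,t_g$ for every $g\in R$.
\end{theorem}

\begin{proof}
Take the assignment from Theorem~\ref{thm:routes}. Each driver first serves their requests with $t_g=0$, which takes no time. They then work through the phases $a\in\mathbb{Z}$ in increasing order, skipping empty ones. In phase $a$, they serve their requests with $t_g\in(2^{a-1},2^a]$. They do so by following each of the at most $M$ relevant old routes from the depot and returning to it. Each such excursion takes at most $2\cdot 2^a$. A request $g$ of phase $a$ is therefore served by time $\sum_{a'\leq a}2M\cdot 2^{a'}=4M\cdot 2^a<8M\,t_g$.\QEDB
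\end{proof}

Thus, in one-depot settings, the price of EF1 is at most $8M$ for the makespan, for the total waiting time, and for every monotone norm of the service times. For large fleets and long routes, much less is lost.

\begin{theorem}\label{thm:asym}
For all sufficiently large $n$, any $n$ drivers with monotone profits and any plan, there is an EF1 plan with
\[
t'_g\leq\bigl(1+O(n^{-0.475})\bigr)\,t_g+O\bigl(\Delta\log(2+t_g/\Delta)\bigr)\qquad\text{for every }g\in R,
\]
where the implied constants are absolute.
\end{theorem}

\begin{proof}
For large $n$, there is a prime $q\in[n-n^{0.525},n]$ \cite{bhp}. Put $r=n-q$. If $r=0$, use Theorem~\ref{thm:add}. Otherwise, let $b=\lfloor q/r\rfloor$. We dissolve $r$ routes and give each of them $b$ helpers among the other $q$ vehicles, with no vehicle helping twice.

Let $J_0=[0,\Delta]$ and $J_a=(2^{a-1}\Delta,2^a\Delta]$ for $a\geq 1$. Cut each $J_a$ into $b$ equal intervals. In phase $a$, the $l$-th helper of a dissolved route first serves that route's requests with old service times in the $l$-th interval. It then serves its own requests with old service times in $J_a$. The phase takes at most $2\Delta+(1+1/b)|J_a|$. Vehicles that are not helpers keep their routes.

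A request with $t_g\in J_a$ is now served by time $t_g+2^a\Delta/b+2(a+1)\Delta$, where $2^a\Delta\leq\max\{\Delta,2t_g\}$ and $1/b=O(n^{-0.475})$. This plan uses at most $q$ vehicles. Theorem~\ref{thm:add} makes it EF1 with a further delay of at most $9\Delta$.\QEDB
\end{proof}

Finally, Theorem~\ref{thm:main} has a consequence that does not mention routing. It gives an approximate, one-sided form of the balanced EF1 theorem of \cite{cdds} for all large numbers of agents.

\begin{corollary}
For all sufficiently large $n$ and any monotone profits, there is a complete EF1 assignment in which each bundle has at most $(1+O(n^{-0.475}))\,m/n+9$ requests.
\end{corollary}

\begin{proof}
Take $q$ as in the previous proof, and let the routes be the residue classes modulo $q$. The ends of a leg with $k$ requests differ by $(k-1)q$. Hence, nine ordered legs contain at most $m/q+9$ requests.\QEDB
\end{proof}

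\section{Future directions}\label{sec:fut}

Our proofs use fixed points and cohomology, so it remains open whether EF1 plans with a constant price can be computed in polynomial time, even for additive profits. We also do not know whether the delay of $O(\Delta)$ in Theorem~\ref{thm:add} is achievable when $n$ is not a prime power and the given plan uses all $n$ vehicles. With vehicle feasibilities, Theorem~\ref{thm:fef} rules out a constant price of FEF1, but its true order of growth is unknown to us.

\end{document}
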